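# On the Loss of Orthonormality in the Proteus EVD Trackers When the Rank Is Overestimated

Claude

*Autonomous unpublished manuscript*

Abstract—**The trackers Proteus-1 and -2 are known to correct small deviations from orthonormality when the tracked eigenvalues are distinct and above the noise level. We ask what becomes of this mechanism, at a small fixed gain γ, when the number r of tracked eigenvectors exceeds the number p of signals. For Proteus-1 without reordering, we assume independent Gaussian snapshots, distinct signal eigenvalues, white noise, and a start near the true EVD. If r ≥ 2, a small deviation then grows exponentially, over polynomially long horizons and until it reaches size γ. The rate is asymptotic to an explicit multiple of (r − p)√γ ln(1/γ). For noise-only data, the Lyapunov exponent has the same asymptotics if r ≥ 2, but is negative if r = 1. Proteus-2 damps small deviations at a rate of at least about 2γ for Gaussian data with any covariance, possibly time varying, that is bounded above and below. It needs no eigenvalue gap.**

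Index Terms—**EVD tracking, Lyapunov exponent, numerical stability, rank overestimation, subspace tracking.**

## I. Introduction

The Proteus algorithms [3] track $r$ eigenpairs and the noise level of an $N\times N$ covariance matrix by plane rotations, with no reorthonormalization. Using the ODE method, Champagne [2, Th. 7] showed that near the desired solution both algorithms damp the defect $\Delta=U^HU-I$ of the eigenvector estimates, at a rate of at least about $2\gamma$ per sample. That analysis assumes that the $r$ tracked eigenvalues are distinct and exceed the noise level. The assumption fails whenever $r$ is only an upper bound on the number $p$ of signals, for instance when a source falls silent. Does the mechanism survive?

For Proteus-1, the ODE method cannot answer this question. The surplus eigenvalue estimates keep crossing the estimated noise level, and the mean vector field is infinite at each crossing. In this correspondence, we work instead with the exact recursion for $\Delta$ under Gaussian data, and obtain three results.

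1. Suppose that there are $p<r$ distinct signal eigenvalues in white noise, that $r\ge2$, and that Proteus-1 starts near the true EVD. As $\gamma\to0$, over horizons much longer than $1/\gamma$ but polynomial in $1/\gamma$, every small nonzero defect grows at the exponential rate
$$\chi=(r-p)\sqrt{\frac{(N-r)\,\gamma}{\pi(N-r+1)}}\;\ln\frac1\gamma \tag{1}$$
per sample, until it reaches size $\gamma$ (Theorem 7). This growth is much faster than the damping found in [2].
2. For noise-only data and $r\ge2$, the Lyapunov exponent at fixed gain is asymptotic to (1). For $r=1$, it is a negative multiple of $\sqrt\gamma$ to leading order, which we compute (Theorem 8).
3. Proteus-2, the cheaper approximation, damps small defects for all covariances bounded above and below, wherever its eigenvector estimates point (Theorem 9).

The closest earlier work is [2]. It is known that reversing the sign of the update in a principal subspace rule can destabilize orthonormality, and stabilized rules are given in [6] and [7]. For incremental SVD, error bounds and remedies appear in [1] and [13], and finite precision experiments in [12]. We know of no earlier determination of the growth rate for a tracker whose step size passes repeatedly through a pole.

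The mechanism behind (1) is that weak coupling prevents expansions and contractions from canceling. This is familiar for products of independent $2\times2$ matrices [5], [9], although those results do not cover the dependent, singular factors met here. Our use of analyticity to bound a Lyapunov exponent from below is in the spirit of [10].

## II. Problem Formulation

### A. The Algorithms

Let $1\le r<N$ and $m=N-r$. The state consists of $U=[u_1,\dots,u_r]\in\mathbb C^{N\times r}$ and $\lambda_1,\dots,\lambda_{r+1}$. Given the state at time $k-1$ and the sample $x=x_k$, define
$$\zeta=U^Hx,\quad \xi_i=|\zeta_i|,\quad D=\mathrm{diag}(\zeta_i/\xi_i),\quad \rho=\xi_{r+1}=\|x-U\zeta\|,$$
together with $w=(x-U\zeta)/\rho$ and $\xi=(\xi_1,\dots,\xi_r)^T$. We call $D$ the *phases* and $(\xi,\rho)$ the *moduli*. The update is
$$\begin{aligned}U_k&=[UD,\;w]\,V\,[I_r,\;0]^T,\\ \lambda_{i,k}&=(1-\gamma)\lambda_i+\gamma\xi_i^2\quad(i\le r),\\ \lambda_{r+1,k}&=(1-\gamma)\lambda_{r+1}+\gamma\rho^2/m.\end{aligned}\tag{2}$$
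The real orthogonal matrix $V$ approximates $\exp(\gamma\Theta)$, where $\Theta$ is skew-symmetric and, for $i<j\le r+1$,
$$\theta_{ij}=\begin{cases}\xi_i\xi_j/(\lambda_j-\lambda_i)&\text{(Proteus-1)}\\ -\xi_i\xi_j/\lambda_i&\text{(Proteus-2).}\end{cases}$$
For Proteus-1, we take the rotations $G_{ij}=\exp[\gamma\theta_{ij}(e_ie_j^T-e_je_i^T)]$ in row order:
$$V=G_{12}G_{13}\cdots G_{1,r+1}G_{23}\cdots G_{r,r+1}.\tag{3}$$
For Proteus-2, we assume only the following quantitative form of [2, eq. (3)]:
$$\|V-I-\gamma\Theta\|\le C_0\|\gamma\Theta\|^2.\tag{4}$$

As in [2], the eigenvalue estimates are not reordered and the denominators are not safeguarded. As in the experiment of [2, Fig. 1], we follow the effect of a single perturbation of $U$; subsequent arithmetic is taken to be exact. Matrices carry the Frobenius norm, and linear maps on matrices carry the induced norm.

### B. Exact Propagation of the Defect

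Let $A$ be the leading $r\times r$ block of $V$, let $b^T$ be the row below it, and let $\Delta_k=U_k^HU_k-I$.

*Lemma 1:* For both algorithms, $\Delta_k=L_k\Delta_{k-1}$, where $L_kF=\hat L_k(D^HFD)$ and
$$\hat L_kF=A^TFA-\rho^{-1}\left(A^TF\xi b^T+b\,\xi^TFA\right).\tag{5}$$

*Proof:* We have $U_k=UDA+wb^T$, $\|w\|=1$, and $(UD)^Hw=-D^H\Delta_{k-1}D\,\xi/\rho$. Expand $U_k^HU_k$ and use $A^TA+bb^T=I$. □

For Proteus-1, introduce the scaled gaps $K_i=(\lambda_i-\lambda_{r+1})/\gamma$, so that $K_{r+1}=0$, and let $\mathsf K=\mathrm{diag}(K_1,\dots,K_r)$. Then
$$\gamma\theta_{ij}=\frac{\xi_i\xi_j}{K_j-K_i},\qquad K_{i,k}=(1-\gamma)K_{i,k-1}+\xi_{i,k}^2-\frac{\rho_k^2}{m}\quad(i\le r).\tag{6}$$
When (3) is multiplied out, every term of $b$ contains a factor $\sin(\xi_j\rho/K_j)$. Hence $\hat L$ is an entire function of the moduli.

Put $h=(\|\xi\|^2+|\rho|^2)\max_{j\ne l}|K_j-K_l|^{-1}$, and let $\Theta_r$ be the leading $r\times r$ block of $\Theta$. For $h\le1$, and even for complex arguments, the same expansion gives
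$$\hat LF=F+J^TF+FJ+O(h^2)\|F\|,\qquad J=\gamma\Theta_r-\xi\xi^T\mathsf K^{-1}.\tag{7}$$

## III. Numerical Stability Analysis

Until Theorem 9, we consider Proteus-1. The $x_k$ are independent, zero-mean, circular Gaussian vectors. By unitary and scale invariance, we take their covariance to be
$$R=\mathrm{diag}(\mu_1,\dots,\mu_N),\qquad \mu_1>\dots>\mu_p>\mu_{p+1}=\dots=\mu_N=1,\qquad 0\le p<r.\tag{8}$$
For $i\le p$, let $v_i=(I-e_ie_i^T)u_i$. Let $\delta$ be the largest of the initial errors $\|v_{i,0}\|$ $(i\le p)$ and $|\lambda_{i,0}-\mu_i|$ $(i\le r+1)$. The initial state may be random. We assume that it is independent of the data and that
$$\mathrm E\,e^{\delta/\sqrt\gamma}\le C_1,\qquad \|\Delta_0\|\le\gamma,\qquad \text{the }\lambda_{i,0}\text{ are distinct.}\tag{9}$$
The $\lambda_{i,k}$ then remain distinct with probability one. We let $\gamma\to0$ with a horizon $n=n(\gamma)$ such that, for some fixed $\beta$,
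$$\gamma n\to\infty,\qquad n\le\gamma^{-\beta}.\tag{10}$$

Set $\tau=\min\{k:\|\Delta_k\|>\gamma\}$ and
$$\ell=\ln(1/\gamma),\qquad S=\gamma^{-1/2},\qquad M=\ell^a,$$
where $a$ is a sufficiently large constant. Constants $c,C>0$ may change from line to line but do not depend on $\gamma$ or $a$. We write $\tilde O(y)$ for a quantity bounded by $C\ell^Cy$. An event is *negligible* if its probability is $O(\gamma^s)$ for every $s$.

We use Bernstein's inequality in the following form. If the $\nu_j$ are martingale differences with uniformly exponential conditional tails, and the deterministic weights satisfy $|w_j|\le1$ and $\sum w_j^2\le s^2$ with $s\ge\ell$, then the event $\|\sum w_j\nu_j\|>s\ell$ is negligible.

To avoid stopping times, the lemmas below concern a modified process. Whenever $\|\Delta_k\|>\gamma$ or some $\|v_{i,k}\|>2\sqrt\gamma\,\ell^2$, we *reset* $U_k$ to $[e_1,\dots,e_r]$. We follow
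$$F_k=L_k\cdots L_1F_0,$$
where $F_0\neq0$ is any matrix known at time 0. Neither $F_k$ nor the eigenvalue estimates are reset.

### A. Single-Step Estimates

Under the *nominal law*, $\zeta_1,\dots,\zeta_r,\rho$ are independent, $\zeta_i$ is circular Gaussian with variance $\mu_i$, and $\rho^2$ is a standard gamma variable of shape $m$. The phases are then uniform and independent of the moduli.

*Lemma 2:*

a) Given the past, the law of $(\zeta_k,\rho_k)$ is within $\tilde O(\sqrt\gamma)$ of the nominal law in total variation.

b) There are nominal moduli $\xi^*_{i,k}$ $(p<i\le r+1)$, known at time $k$ and independent of the past, such that $|\xi_{i,k}^2-\xi_{i,k}^{*2}|\le\tilde O(\gamma)\|x_k\|^2$.

c) Outside a negligible event, for all $k\le2n$, we have $\|x_k\|\le\ell$ and $|\lambda_{i,k}-\mu_i|\le2\sqrt\gamma\,\ell^2$, and there is no reset at time $k$ if $k<\tau$.

*Proof:* Complete $U(I+\Delta)^{-1/2}$ to a unitary matrix $Q$ that depends only on the past. Split $y=Q^Hx$ into $y'\in\mathbb C^r$ and $y''\in\mathbb C^m$. Then
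$$\zeta=(I+\Delta)^{1/2}y',\qquad \rho^2=\|y''\|^2+\|\Delta y'\|^2.$$
The covariance of $y$ is $I+\sum_{j\le p}(\mu_j-1)Q^He_je_j^TQ$. For $j\le p$, all entries of the unit vector $Q^He_j$ except the $j$th are $\tilde O(\sqrt\gamma)$. The covariance is therefore $R+\tilde O(\sqrt\gamma)$, and the error is only $\tilde O(\gamma)$ on the diagonal and in the trailing block of order $N-p$.

Whitening the last $N-p$ entries of $y$ gives b). Replacing the covariance by $R$ costs $\tilde O(\sqrt\gamma)$ in total variation. After this replacement, the factor $(I+\Delta)^{1/2}$ and the shift of the independent gamma variable by $\|\Delta y'\|^2$ cost $O(\gamma)$. This gives a).

For c), the bound on $x_k$ is a Gaussian tail estimate. The error $z_k=\lambda_{i,k}-\mu_i$ satisfies
$$z_k=(1-\gamma)z_{k-1}+\gamma\nu_k+\tilde O(\gamma^2),\tag{11}$$
where the $\nu_k$ are martingale differences bounded by $C(1+\|x_k\|^2)$. By (9) and Bernstein's inequality, $|z_k|\le2\sqrt\gamma\,\ell^2$ for all $k\le 2n$ outside a negligible event.

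Now let $i\le p$, and suppose that the eigenvalue bounds hold at time $k-1$. The factors of (3) with first index greater than $i$ stand on the right and fix $e_i$. The other factors have angles $O(\gamma\|x\|^2)$. Consequently,
$$\bar D_{ii}u_{i,k}=u_i+\gamma\Psi_ixx^Hu_i+O(\gamma^2\|x\|^4),\qquad \Psi_i=\sum_{j\le r,\,j\ne i}\frac{u_ju_j^H}{\lambda_i-\lambda_j}+\frac{I-UU^H}{\lambda_i-\lambda_{r+1}}.$$
Here $\Psi_iu_i=O(\gamma)$ and $\Psi_i=(\mu_iI-R)^\dagger+\tilde O(\sqrt\gamma)$, so that
$$\Psi_iRu_i=\Psi_i(R-\mu_iI)v_i+O(\gamma)=-v_i+\tilde O(\gamma).$$
Thus $v_{i,k}$, with its accumulated phase removed, also satisfies (11) up to the first reset, and obeys the same bound. The first reset can therefore only be caused by the defect. □

Define
$$Y_k=\max(\ln\|L_k\|,\ln\|L_k^{-1}\|),\qquad H_k=\min\Big(1,\max_{i\le r}|K_{i,k}|^{-1}\Big).$$
One step changes $\ln\|F\|$ by at most $Y_k$ in absolute value. The next bound holds however large the rotation angles are.

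*Lemma 3:* $\mathrm E[Y_{k+1}^2\mid\text{past}]\le CH_k^2$.

*Proof:* We first show that $\mathrm EY^4\le C$. By (5), $\|L\|\le1+2\|\xi\|/\rho$, and the logarithm of this bound has bounded moments. Since $\|L^{-1}\|\le\|L\|^{r^2-1}/|\det\hat L|$, it remains to control the determinant.

Write $x=\sqrt t\,R^{1/2}\omega$, where $\|\omega\|=1$ and $t$ is an independent gamma variable. For fixed $\omega$, the ratio $\xi/\rho$ is constant and all angles are proportional to $t$. Hence $f(t)=\det\hat L$ is a linear combination of at most $d=d(r)$ exponentials with imaginary exponents, and $f(0)=1$.

For such a function, Nazarov's inequality [11] states that
$$\sup_{\mathcal I}|f|\le(C|\mathcal I|/|\mathcal E|)^{d-1}\sup_{\mathcal E}|f|$$
for every interval $\mathcal I$ and every $\mathcal E\subset\mathcal I$ of positive measure, whatever the frequencies. Taking $\mathcal I=[0,s]$ gives
$$\Pr[|f(t)|\le e^{-s}]\le Cse^{-s/d}+\Pr[t>s].$$
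Thus $\mathrm EY^4\le C$, which settles the case $H=1$.

Let $H<1$. Deleting the factors $G_{i,r+1}$ from (3) changes $V$ by $O(H\|\xi\|\rho)$ and turns $L$ into an isometry. By (5), $L$ is therefore within $CH\|x\|^2$ of an isometry. If this distance is at most $1/2$, then $Y=O(H\|x\|^2)$. The opposite event has probability $O(H^4)$, and the Cauchy–Schwarz inequality completes the proof. □

### B. Passages Near the Noise Level

Call a state *regular with index $i$*, where $p<i\le r$, if
$$M^{13}\le|K_i|\le S/M^{13}\tag{12}$$
and $S/M\le|K_j-K_l|\le\gamma^{-2}$ for all pairs $j<l\le r+1$ other than $(i,r+1)$. In such a state, one estimate is much closer to the noise level than any other two estimates are to each other.

We first show that, after a few steps, the defect is unlikely to be almost orthogonal to any prescribed direction.

*Lemma 4:* Let $r\ge2$ and $\|F_0\|=1$. Start from a regular state and use independent nominal samples. There is $B=\tilde O(1)$ such that, with probability $1-O(\ell^{-2})$, the moduli of the first nine steps have the following property. For every matrix $Z$ of unit norm,
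$$\Pr\left[\,|\langle Z,D_{10}^HF_9D_{10}\rangle|<e^{-B}\;\middle|\;\text{moduli}\right]\le\ell^{-2}.$$

*Proof:* We need a standard fact. If $f$ is analytic with $|f|\le1$ on the polydisc $|z_j|<4$ in $\mathbb C^d$, then
$$\int_{[0,1]^d}\ln\frac1{|f|}\le C_d\min_{[0,1]^d}\ln\frac1{|f|}.\tag{13}$$
For $d=1$, factor out the Blaschke product. Harnack's inequality gives (13) for the zero-free part and for each factor whose zero lies outside $|z|\le2$. For each remaining factor, the integral is bounded above and the minimum is bounded below by positive constants. Iterating over the coordinates gives the general case.

*Step 1: A favorable choice of moduli.* A step of type I has $\xi=\sqrt t\,(1,\dots,1)^T$ and $\rho=0$, where $t$ is a large fixed power of $\gamma$. A step of type II has $\xi=0$ and $\rho^2=m$. In this step of the proof, $C$ does not depend on the chosen power, whereas $C'$ may.

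Put $\tilde F=\mathsf KF\mathsf K$ and $e_{jl}=e_je_l^T$. By (6) and (7), a step of type I acts, apart from the phases, as
$$\tilde F\mapsto(1-\gamma)^2\left[\tilde F+t(\Omega^T\tilde F+\tilde F\Omega)\right]+O(t^2\gamma^{-C})\|\tilde F\|,\tag{14}$$
where $\Omega$ is bounded and $\Omega_{jl}=1/(K_l-K_j)$ for $j\ne l$. A step of type II multiplies $\tilde F_{jl}$ by $\alpha_j\alpha_l$, where $\alpha_j=1-\gamma-1/K_j$. For $j\ne l$, both $|\Omega_{jl}|$ and $|\alpha_j^2-\alpha_l^2|$ are at least $\gamma^C$.

For fixed moduli, let $\mathcal B_k$ be the closed absolutely convex hull, over $\mathbb C$, of the matrices $D_{k+1}^H\tilde F_kD_{k+1}$ as $D_1,\dots,D_{k+1}$ vary. The next step maps $\mathcal B_k$ into $\mathcal B_{k+1}$. By averaging over $D_{k+1}$ against characters, we see that if $X\in\mathcal B_k$, then the diagonal part of $X$ and each $X_{jl}e_{jl}$ $(j\ne l)$ belong to $\mathcal B_k$.

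Call a matrix $X$ of norm of order one *available* if $\mathcal B_k$ contains $\gamma^{C'}(X+O(t\gamma^{-C}))$. A step of type I keeps every available matrix available, and a step of type II keeps every available $e_{jl}$ available. By (14), a step of type I also has two effects, for $j\ne l$.

i) If $\mathrm{diag}(f)$ is available and $|f_j-f_l|\ge\gamma^C$, then $e_{jl}$ becomes available, through the term $t\Omega_{jl}(f_j-f_l)e_{jl}$.

ii) If $e_{jl}$ is available, then $e_{jj}-e_{ll}$ becomes available, through the diagonal part $t\Omega_{jl}(e_{ll}-e_{jj})$.

Use the nine steps I, II, I, I, I, I, I, II, I, and normalize $\tilde F_0$. Either some off-diagonal entry of $\tilde F_0$ has modulus at least $1/(2r)$, or its diagonal $f$ has norm at least $1/2$. In the latter case, one of the vectors $(f_j)$ and $(\alpha_j^2f_j)$ has two entries that differ by $\gamma^C$. In both cases, some $e_{jl}$ with $j\ne l$ is available after three steps.

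Steps 4 to 7 make the following available in turn: $e_{jj}-e_{ll}$; all $e_{js}$ with $s\ne j$; all $e_{jj}-e_{ss}$; and all off-diagonal units. Step 8 supplies $\alpha_j^2e_{jj}-\alpha_l^2e_{ll}$, whose trace has modulus at least $\gamma^C$. Step 9 supplies all $e_{jj}-e_{ss}$ again. Hence $\mathcal B_9$ contains a ball of radius $\gamma^{C'}$ about zero.

*Step 2: Typical moduli.* By Step 1 and multilinearity, there are $r^2$ choices of the phases for which the resulting matrices $D_{10}^HF_9D_{10}$, viewed as vectors, have a determinant of modulus at least $\gamma^{C'}$. Fix these phases.

By (6) and (7), the determinant is analytic in the $9(r+1)$ moduli and bounded by $C$ on the polydisc of radius $4\ell$. The moduli have a bounded density and lie in $[0,\ell]$ outside a negligible event. By (13) and Markov's inequality, the determinant has modulus at least $e^{-\tilde O(1)}$ with probability $1-O(\ell^{-2})$.

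For such moduli and any unit $Z$, one of the $r^2$ choices gives $|\langle Z,D_{10}^HF_9D_{10}\rangle|\ge e^{-\tilde O(1)}$. This inner product is a trigonometric polynomial in the phase angles, with bounded degree and coefficients. A second application of (13) and Markov's inequality proves the lemma. □

Define
$$g(K)=2\min(1,|K|^{-1})\,\mathbf 1\{K<0\},\qquad g_k=\sum_{i\le r}g(K_{i,k}).$$
Note that $g_k\le2rH_k$. The next lemma says that a negative gap amplifies the defect at the rate $g$, while a positive gap gives almost nothing back.

*Lemma 5:* Let $r\ge2$. Condition on the past up to a time, relabeled 0, at which the state is regular with index $i$. Put $K=K_{i,0}$ and $T=\lceil M|K|\rceil$. Then
$$\mathrm E\sum_{k<T}H_k\ge\frac M2,\qquad \mathrm E\Big[\sum_{k<T}(Y_{k+1}+g_k)\Big]^2\le CM^2,\tag{15}$$
$$\mathrm E\Big|\ln\frac{\|F_T\|}{\|F_0\|}-\sum_{k<T}g_k\Big|\le\frac{CM}{\ell}.\tag{16}$$

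*Proof:* Note that $T\le2S/M^{12}$ and $\sqrt T/|K|\le2M^{-6}$. By (6), Lemma 2b), and Bernstein's inequality, the following hold for all $k\le T$ outside a negligible event:

- $\|x_k\|\le\ell$;
- $K_{i,k}=K(1+\tilde O(M^{-6}))$;
- every other difference $|K_{j,k}-K_{l,k}|$ exceeds $S/(2M)$.

On this event, $\sum H_k=M+o(1)$ and $\sum g_k=2M\mathbf 1\{K<0\}+o(1)$. Lemma 3 and Minkowski's inequality now give (15).

By (15) and the Cauchy–Schwarz inequality, (16) will follow if
$$\Big|\ln\frac{\|F_T\|}{\|F_0\|}-2M\mathbf 1\{K<0\}\Big|\le\frac M\ell\tag{17}$$
with probability $1-O(\ell^{-2})$. By Lemma 2a), passing to independent nominal samples changes this probability by $\tilde O(T/S)=\tilde O(M^{-12})$. We therefore use nominal samples, for which the above bounds on the moduli and gaps also hold.

By (7), $L_k$ is within $\epsilon=\tilde O(M^{-6}/|K|)$ of the map
$$L_k^0F=\Phi_k^HF\Phi_k,\qquad \Phi_k=D_k\left(I-K^{-1}\xi_{i,k}\,\xi_ke_i^T\right).$$
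The matrix $\Phi_k$ multiplies each $e_j$ with $j\ne i$ by a phase. Its $(i,i)$ entry has modulus $1-\xi_{i,k}^2/K$, and the rest of its $i$th column is $\tilde O(1/|K|)$.

Put $q_k=\max(1,1-\xi_{i,k}^2/K)^2$. By this triangular structure, the product of the $L_k^0$ over any run of consecutive indices has norm between $\prod q_k$ and $P\prod q_k$, where $P=\tilde O(M^2)$. When $K>0$, the lower bound uses the existence of an index $j\ne i$.

Expand the product of the $L_k$ in powers of the errors $L_k-L_k^0$. A term with $s$ error factors contains at most $s+1$ unperturbed runs. The total error is therefore at most
$$P\left[(1+P\epsilon)^T-1\right]\prod q_k=\tilde O(M^{-1})\prod q_k.$$
Moreover, Bernstein's inequality gives $\sum_{k\le T}\ln q_k=2M\mathbf 1\{K<0\}+o(1)$. Thus, outside a negligible event,
$$\ln\|L_T\cdots L_j\|=2M\mathbf 1\{K<0\}+O(\ln M),\qquad j\in\{1,10\}.\tag{18}$$
The case $j=1$ gives the upper bound in (17).

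For the lower bound, condition on all moduli and on $D_{11},\dots,D_T$. This fixes the map $\Pi=L_T\cdots L_{11}\hat L_{10}$, whose norm is $\|L_T\cdots L_{10}\|$, and leaves $D_1,\dots,D_{10}$ uniform. If $Z$ is a leading right singular vector of $\Pi$, then
$$\|F_T\|\ge\|\Pi\|\,|\langle Z,D_{10}^HF_9D_{10}\rangle|.$$
Lemma 4 and (18) give the lower bound in (17), because $B+O(\ln M)\le M/\ell$ for large $a$. □

It remains to determine how much time the gaps spend near zero.

*Lemma 6:* Under (8)–(10),
$$\mathrm E\sum_{k<2n}H_k\le\frac{Cn\ell}S,\qquad \mathrm E\sum_{\substack{k<2n\\ \text{not regular}}}H_k\le\frac{Cn\ln M}S,\tag{19}$$
$$\mathrm E\max_{k\le n}\Big|\sum_{j<k}g_j-\chi k\Big|=o(\chi n).\tag{20}$$

*Proof:* The summands are bounded, so negligible events may be ignored. By Lemma 2c), all differences $K_j-K_l$ that involve a signal index are of order $1/\gamma$, and all others are $\tilde O(S)$. Only indices greater than $p$ therefore matter.

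For these indices, let $\lambda^*_{i,k}$ and $K^*_{i,k}$ be driven by the moduli of Lemma 2b), from the same initial values. Then $|K_{i,k}-K_{i,k}^*|\le M$ outside a negligible event, and $\mathrm E|K_{i,k}|\le CS$.

Given the initial state, the variables $\lambda_{i,k}^*/\gamma$ are independent over $i$. They and the $K_{i,k}^*$ are shifted linear combinations of independent gamma variables of shape at least one. Their densities are thus log-concave, with variances of order $\sigma_k^2=\min(k,S^2)$. In particular, these densities are at most $C/\sigma_k$ for $k\ge1$.

*Step 1: Occupation times.* We use a discrete version of Tanaka's argument. For $y\ge1$, let $\varphi(K)=(K^2+y^2)^{1/2}$. Then $|\varphi'|\le1$ and
$$\varphi(K+d)-\varphi(K)-\varphi'(K)d\ge\frac cy\min(d^2,1)\,\mathbf 1\{|K|\le y\}.$$
By Lemma 2, the increment $d$ of $K_{i,k}$ has conditional mean $-\gamma K_{i,k}+\tilde O(\gamma)$, and the conditional mean of $\min(d^2,1)$ is at least $c$. Summing over $k$ and using $n\ge S^2$, we obtain
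$$\mathrm E\,\#\{k<2n:|K_{i,k}|\le y\}\le Cy(S+n/S)\le Cny/S.$$
Hence each dyadic range of $|K_i|$ between $1$ and $S$ contributes $O(n/S)$ to $\mathrm E\sum_k\min(1,|K_{i,k}|^{-1})$. So do the two ranges $|K_i|\le1$ and $|K_i|\ge S$. This proves the first bound in (19). It also shows that values outside the range (12) contribute $O(n\ln M/S)$.

At any other nonregular time, the smallest gap $K_i$ satisfies (12), and a second difference is less than $S/M$. That difference involves an index outside $\{i,r+1\}$. Pass to the starred process and integrate first over the estimate with this index. The density bounds show that such times contribute at most
$$1+\sum_{1\le k<2n}\frac{C\ell}{\sigma_k}\cdot\frac{CS}{M\sigma_k}\le1+\frac{C\ell^2n}{MS}.$$
This completes (19).

*Step 2: Averaging.* Let $\tilde g$ be $g$ restricted to the range (12). When $2M^{13}\le|K_{i,k}|\le S/(2M^{13})$, the values $g(K_{i,k})$ and $\tilde g(K_{i,k}^*)$ have relative difference $O(M^{-12})$. Otherwise, both are $O(\min(1,|K_{i,k}|^{-1}))$. By Step 1, replacing the former by the latter costs $O(n\ln M/S)=o(\chi n)$ in expectation. Note that $\int\tilde g=2\ln(S/M^{26})\sim\ell$.

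The innovations of $K_i^*$ have mean zero and variance $1+1/m$. As $\gamma\to0$ and $\gamma k\to\infty$, the variable $[K_{i,k}^*-(1-\gamma)^kK_{i,0}^*]/S$ therefore tends in law to a centered Gaussian of variance $(m+1)/(2m)$. Log-concave densities that converge in law to a Gaussian converge uniformly [4]. The limiting density at zero is $\sqrt{m/(\pi(m+1))}$.

Put $\chi_1=\chi/(r-p)$ and $k_0=S\sqrt n$, so that $\gamma k_0\to\infty$ and $k_0=o(n)$. It follows that
$$\mathrm E[\tilde g(K_{i,j+k}^*)\mid K_{i,j}^*]=(1+o(1))\chi_1,$$
uniformly for $k\ge k_0$ and $|K_{i,j}^*|\le\sqrt n$. The last condition holds on the support of $\tilde g$, and it holds at $j=0$ with probability tending to one. For every $k\ge1$ and every starting value, the same conditional mean is at most $C\ell/\sigma_k$, and $\sum_{1\le k\le k_0}\ell/\sigma_k=o(\chi n)$.

Summing these estimates over single times and over pairs of times shows that $X=\sum_{k<n}\tilde g(K_{i,k}^*)$ satisfies
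$$\mathrm EX\sim\chi_1n,\qquad \mathrm EX^2\le(1+o(1))(\chi_1n)^2.$$
Hence $X/(\chi_1n)\to1$ in mean square. Apply this at the horizons $\lceil sn\rceil$, with $s$ in an arbitrarily fine finite grid. Since the partial sums are monotone, summing over $i$ gives (20). □

### C. Growth and Decay Rates

*Theorem 7:* Let $r\ge2$, assume (8)–(10), and let $\Delta_0\ne0$. Then Proteus-1, as defined by (2) and (3) and without resets, satisfies
$$\frac1{\chi n}\max_{k\le\min(n,\tau)}\Big|\ln\frac{\|\Delta_k\|}{\|\Delta_0\|}-\chi k\Big|\longrightarrow0$$
in probability as $\gamma\to0$, where $\chi$ is given by (1). In particular, if $\|\Delta_0\|=\gamma e^{-\chi n}$, then $\tau/n\to1$ in probability.

*Proof:* We first show that the modified process satisfies, uniformly in $F_0$,
$$\mathrm E\max_{k\le n}\Big|\ln\frac{\|F_k\|}{\|F_0\|}-\chi k\Big|=o(\chi n).\tag{21}$$
Partition time recursively. From a regular state, take a block of the length $T$ of Lemma 5. From any other state, take a single step. All pieces that start before $n$ end before $2n$. By (15) and (19), the expected number $n_b$ of such blocks is at most $Cn\ell/(SM)$.

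Compare $\ln(\|F_k\|/\|F_0\|)$ with $\sum_{j<k}g_j$. The expected maximal error has three parts.

i) By (16), the completed blocks contribute at most $Cn_bM/\ell=O(n/S)$.

ii) By Lemma 3 and (19), the single steps contribute $O(n\ln M/S)$.

iii) By (15), an unfinished block contributes at most $(Cn_bM^2)^{1/2}$. This is $O(n/S)$, since $n/S\ge S$.

As $\chi n$ is of order $n\ell/S$ and $\ln M=o(\ell)$, (20) yields (21).

Now take $F_0=\Delta_0$. By Lemmas 1 and 2c), $F_k=\Delta_k$ for all $k\le\min(n,\tau)$ outside a negligible event. This proves the first assertion. The second follows by using the horizon $2n$. □

For example, an initial defect as small as $\exp(-\gamma^{-1/2})$ reaches size $\gamma$, with probability tending to one, within any diverging number of time constants $1/\gamma$. By Lemma 2c), the signal eigenpairs and the noise level remain accurately estimated up to that moment, so they give no warning.

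The theorem does not describe the dynamics after the defect exceeds $\gamma$. Also, the proof discards terms of relative order $\ln\ell/\ell$, so (1) need not be numerically accurate at moderate gains.

For noise-only data, the horizon can be made infinite at a fixed gain. When $\Delta_0=0$, Lemma 1 shows that $L_k\cdots L_1$ propagates an infinitesimal defect.

*Theorem 8:* Consider Proteus-1 with $R=I$ and $\Delta_0=0$, and let the eigenvalue estimates start in their stationary distribution. With probability one, the limit
$$\bar\chi(\gamma)=\lim_{k\to\infty}k^{-1}\ln\|L_k\cdots L_1\|$$
exists and is nonrandom. As $\gamma\to0$,
$$\bar\chi(\gamma)\sim\begin{cases}\displaystyle r\sqrt{\frac{m\gamma}{\pi(m+1)}}\;\ln\frac1\gamma,&r\ge2,\\[3mm] \displaystyle-\pi\,\frac{\Gamma(m+\frac12)}{\Gamma(m)}\sqrt{\frac{m\gamma}{m+1}},&r=1.\end{cases}$$

*Proof:* The pairs $(\zeta_k,\rho_k)$ are now independent and exactly nominal, and no reset occurs. The sequence $L_k$ is stationary and ergodic, and $\mathrm EY_k<\infty$ by Lemma 3. By the Furstenberg–Kesten theorem [8], the limit exists and equals $\lim k^{-1}\mathrm E\ln\|L_k\cdots L_1\|$.

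Let $r\ge2$. The moment generating function of the gamma law shows that the stationary distribution satisfies (9). We may therefore apply (21) on consecutive windows of length $n=\lceil\gamma^{-2}\rceil$. For every unit $F_0$, this gives
$$\mathrm E\big|\ln\|F_{jn}\|-\chi jn\big|\le o(1)\,\chi jn,$$
uniformly in $j$. The norm of a linear map is within a factor $r$ of its maximum over an orthonormal basis of $\mathbb C^{r\times r}$. Hence $\bar\chi\sim\chi$.

Let $r=1$. With $\vartheta=\xi\rho/K$ and $z=2\xi/\rho$, (5) becomes
$$L=\cos\vartheta\,(\cos\vartheta-z\sin\vartheta).$$
Put $\psi(K)=\mathrm E\ln|L|$, and let $f_\gamma$ be the stationary density of $K/S$. Then
$$S\bar\chi=\int\psi(K)f_\gamma(K/S)\,dK.$$
As in Lemma 6, $f_\gamma$ converges uniformly, and hence in $L^1$, to a centered Gaussian density. By log-concavity, it is uniformly Lipschitz on $[-1,1]$. Lemma 3 gives $|\psi(K)|\le C/|K|$. The odd part of $\psi$ therefore contributes at most
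$$C\int_0^\infty|f_\gamma(s)-f_\gamma(-s)|\,\frac{ds}s\longrightarrow0.$$

For the even part, use $\sum_j(\vartheta+j\pi)^{-2}=\sin^{-2}\vartheta$ and $u=\cot\vartheta$. For every real $z$,
$$\frac12\int_{\mathbb R}\ln|\cos^2\vartheta-z^2\sin^2\vartheta|\,\frac{d\vartheta}{\vartheta^2}=\frac12\int_{\mathbb R}\ln\frac{|u^2-z^2|}{1+u^2}\,du=-\pi,$$
and the integral of the absolute value is $O(1+|z|)$. Apply this to both factors of $L$, with $|dK|=\xi\rho\,\vartheta^{-2}|d\vartheta|$. By Fubini's theorem, the even part of $\psi$ is integrable, with integral
$$-2\pi\,\mathrm E[\xi\rho]=-\pi^{3/2}\,\Gamma(m+\tfrac12)/\Gamma(m).$$
Since $f_\gamma(K/S)\to\sqrt{m/(\pi(m+1))}$ boundedly, the result follows. □

Spending half of the time below the noise level is thus not enough, by itself, to make the exponent positive. With one column, the terms $-2/K$ from the two sides of a crossing cancel. With two or more columns, part of the amplified defect passes to entries that the subsequent contraction does not affect. Only the negative side then counts, and the integral of $2/|K|$ from $1$ to $\gamma^{-1/2}$ gives the logarithm in (1).

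We finally turn to Proteus-2, and drop assumptions (8)–(10).

*Theorem 9:* Consider Proteus-2 under (4), with fixed $\lambda_{i,0}>0$. Suppose that, given the past, $x_k$ is zero-mean circular Gaussian with covariance $R_k$, where $c_-I\le R_k\le c_+I$ and $c_->0$. There are $\gamma_0>0$ and $C$, depending only on $N$, $c_\pm$, and $C_0$, with the following property.

For each $\gamma\le\gamma_0$ and $\epsilon>0$, there is $C_\epsilon$, independent of $U_0$ and of the $R_k$, such that if $\|\Delta_0\|\le1/(2C_\epsilon)$, then with probability at least $1-\epsilon$,
$$\|\Delta_k\|\le C_\epsilon\|\Delta_0\|\exp\left[-\left(2-C\gamma^{1/(2r-1)}\right)\gamma k\right]\quad\text{for all }k.\tag{22}$$

*Proof:* In this proof, reset $U_k$ only when $\|\Delta_k\|>1/2$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ and, with $C$ large enough,
$$X_k=C(1+\|x_k\|)^C\Big[\sum_{i\le r}(\lambda_{i,k-1}+\lambda_{i,k-1}^{-1})\Big]^C(1+\rho_k^{-1}).$$
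By (4) and (5),
$$\hat L_kF=F+\gamma(J_2^TF+FJ_2)+O(\gamma^2X_k)\|F\|,\qquad J_2=\Theta_r-\xi\xi^T\Lambda^{-1}.$$
For $j>i$, the $(j,i)$ entry of $\Theta$ is $\xi_i\xi_j/\lambda_i$. Hence $J_2$ is upper triangular for every sample, with diagonal entries $-\xi_i^2/\lambda_i$.

Put $\eta=\gamma^{1/(2r-1)}$ and $W_k=\mathrm{diag}(\eta^i\lambda_{i,k})_{i\le r}$. The diagonal entries of $W_{k-1}^{-1}(I+\gamma J_2)W_k$ are
$$(1-\gamma\xi_i^2/\lambda_i)(1-\gamma+\gamma\xi_i^2/\lambda_i)=1-\gamma+O(\gamma^2X_k),$$
and the other entries are $O(\gamma\eta X_k)$. The powers of $\eta$ magnify the second-order remainder by at most $\eta^{-2(r-1)}$, and $\gamma^2\eta^{-2(r-1)}=\gamma\eta$. The phases commute with $W_{k-1}$. After enlarging the constant in $X_k$, we therefore have
$$\|W_kF_kW_k\|\le\exp(-2\gamma+\gamma\eta X_k)\,\|W_{k-1}F_{k-1}W_{k-1}\|.\tag{23}$$

By Young's inequality, $X_k$ is bounded by a constant times the sum of $1$, $\|x_k\|^C$, $\rho_k^{-3/2}$, and the $\lambda_{i,k-1}^{\pm C}$. We dominate each term by a sequence whose law does not depend on $U_0$ or the $R_k$.

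The variables $x_k^HR_k^{-1}x_k$ are independent gamma variables, which control $\|x_k\|$. For unit vectors $u$ chosen from the past, the variables $|u^Hx_k|^2/(u^HR_ku)$ are independent standard exponentials. Taking $u$ orthogonal to the columns of $U_{k-1}$ bounds $\rho_k^{-3/2}$ by an integrable i.i.d. sequence.

Taking $u$ along $u_{i,k-1}$ shows that $\lambda_{i,k}$ is within constant factors of the recursion (2) driven by standard exponentials. The stationary version of that recursion has moments of orders $\pm C$ bounded uniformly for small $\gamma$. For positive orders, this follows from Jensen's inequality. For negative orders, it follows because the stationary version dominates $c\gamma$ times a gamma variable of shape $\lfloor1/\gamma\rfloor$. The effect of the initial value decays geometrically.

By the ergodic theorem, $\sup_k(\sum_{j\le k}X_j-Ck)$ is thus bounded in probability, uniformly in $U_0$ and the $R_k$. Moreover, $\ln\|W_k^{-1}\|$ is at most $\gamma\eta X_{k+1}$ plus a constant that depends on $\gamma$. Iterating (23) gives (22) for $F_k$, with $F_0=\Delta_0$. For small $\gamma_0$, this bound never exceeds $1/2$, so no reset occurs and $F_k=\Delta_k$. □

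The eigenvalue gap assumed in [2] is therefore needed for the numerical stability of Proteus-1, but not for that of Proteus-2. The instability comes from the last two terms of (5). The standard remedy of projecting the residual twice gives $U^H(I-UU^H)^2x=\Delta^2\zeta$. It removes these terms to first order and leaves the nonexpansive map $F\mapsto A^TFA$, at an extra cost of $O(Nr)$ operations per sample.

## References

[1] Y. Chahlaoui, K. Gallivan, and P. Van Dooren, "Recursive calculation of dominant singular subspaces," *SIAM J. Matrix Anal. Appl.*, vol. 25, pp. 445–463, 2003.

[2] B. Champagne, "On the asymptotic convergence and numerical stability of the Proteus EVD trackers," *IEEE Trans. Signal Processing*, vol. 48, Jan. 2000.

[3] B. Champagne and Q. G. Liu, "Plane rotation-based EVD updating schemes for efficient subspace tracking," *IEEE Trans. Signal Processing*, vol. 46, pp. 1886–1900, July 1998.

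[4] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Statist.*, vol. 4, pp. 254–270, 2010.

[5] B. Derrida and H. J. Hilhorst, "Singular behaviour of certain infinite products of random 2 × 2 matrices," *J. Phys. A*, vol. 16, pp. 2641–2654, 1983.

[6] S. C. Douglas, S.-Y. Kung, and S. Amari, "A self-stabilized minor subspace rule," *IEEE Signal Processing Lett.*, vol. 5, pp. 328–330, 1998.

[7] X. G. Doukopoulos and G. V. Moustakides, "Fast and stable subspace tracking," *IEEE Trans. Signal Processing*, vol. 56, pp. 1452–1465, 2008.

[8] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, pp. 457–469, 1960.

[9] G. Giacomin and R. L. Greenblatt, "Lyapunov exponent for products of random Ising transfer matrices: The balanced disorder case," arXiv:2105.00018, 2021.

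[10] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, pp. 453–502, 1983.

[11] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[12] B. Shimabukuro, "A fixed-point characterization of embedded incremental SVD for streaming sensor data," arXiv:2612.22752, 2026.

[13] Y. Zhang, "An improved incremental singular value decomposition and new error bounds," arXiv:2204.05398.
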